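# Maximal Separations: A Short Proof of Neural Partial Identification under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

With latent confounding, conditional independences determine a causal diagram only up to a Markov equivalence class (MEC), summarized by a partial ancestral graph (PAG). Yang, Ejaz, Pan and Bareinboim showed that *directed-backboned diagrams*, and the neural causal models built on them, realize every counterfactual distribution of the class and give its sharp counterfactual bounds. Their proof draws on loyal equivalent graphs, the transformational characterization of Markov equivalence, and the characterization by triples with order. We prove all three of their theorems without these results. The main observation is that when a separation statement cannot be enlarged, its variables form an ancestral set in every diagram of the class. This gives a rule for adding edges, from which it follows that every edge-maximal diagram in the class has a directed backbone.

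## 1 Introduction

A counterfactual probability that the data do not determine can still be bounded, by optimizing over the *structural causal models* (SCMs) that fit the data and a causal diagram. Neural causal models provide a parameterization for this optimization when the diagram is known [15]. Often only a PAG is available [12, 18]. In that setting, Park and Lee study point identification of counterfactuals [10], and Bellot bounds interventional effects and shows that many diagrams in the class are redundant for that purpose [2].

Yang, Ejaz, Pan and Bareinboim [16] give a single neural model class whose counterfactual bounds are exactly those of the PAG. Theirs is the only earlier proof of this result that we know. For expressiveness, it passes from a diagram to its maximal ancestral graph (MAG), and then to a *loyal equivalent graph* through the mark changes of Zhang and Spirtes [19]. The existence of that graph is itself quoted in [19] from work on complete orientation rules. For soundness, it uses the ordered-triple criterion of Claassen and Bucur [4], which builds on Ali, Richardson and Spirtes [1].

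In this paper, we replace these ingredients by direct arguments about walks. From the theory of ancestral graphs we use only the fact that a diagram and its MAG have the same separations. The proof has three steps:

1. We add edges to a diagram for as long as it stays in the MEC. One lemma shows that the result has a directed backbone (Theorem 1).
2. We check that the same diagram satisfies the constraints of the neural model class (Theorem 2).
3. We show, by taking a shortest collider walk, that these constraints preserve every separation of the PAG. Equality of the bounds follows (Theorem 3).

The theorems and the model class are those of [16], and the theorem numbers agree. Our contribution is the proof.

Several of its ideas have precedents. Maximal separations are a variant of Studený's dominant triplets [14], which de Waal and van der Gaag studied for DAGs [5]. Lemma 1 is a form of the moralization criterion [8, 11]. Maximal members of equivalence classes appear in [2, 9], and Drton and Richardson orient purely bidirected graphs using a preorder [6]. Replacing an edge by an inducing path is standard [12] and is also done in [16]. We further use Zhang's argument for visible edges [17] and the idea of minimal collider paths [20].

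## 2 Preliminaries

**Structural Causal Models.** An SCM $\mathcal M$ has a finite set $\mathbf V$ of finite-valued variables. Each $v\in\mathbf V$ is computed by a measurable function $f_v$ of other variables and of exogenous variables. The exogenous variables are standard Borel, mutually independent, and may be shared (see the remark after the proof of Theorem 2). The *causal diagram* has $a\to b$ when $a$ is an argument of $f_b$, and $a\leftrightarrow b$ when $f_a$ and $f_b$ share an exogenous argument. As in [16], a function may ignore an argument. Diagrams have no directed cycles, but a pair may carry both kinds of edge. We write $\mathbf P^{\mathcal L_3}(\mathcal M)$ for the collection of all joint counterfactual distributions.

**Walks and Separation.** We write $a\,{*}\!\!\to b$ for an edge with an arrowhead at $b$. Every vertex is its own ancestor, and a set is *ancestral* if it contains all its ancestors. Walks may repeat vertices and edges. An interior occurrence of a vertex on a walk is a *collider* if both incident edges have arrowheads there. In a *collider walk*, every interior occurrence is a collider; a single edge qualifies.

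A walk is *open given $C$* if its colliders are in $C$ and its other interior occurrences are not. For disjoint $A,B,C$ with $A,B\neq\emptyset$, we call $(A,B\mid C)$ a *separation* if no walk from $A$ to $B$ is open given $C$. This is the usual walk form of m-separation (cf. [13]). The set of separations of $\mathcal G$ is $I(\mathcal G)$.

**MAGs and PAGs.** A MAG is a diagram in which no bidirected edge joins a vertex to its ancestor, and every non-adjacent pair is separated by some set. An *inducing path* between $a$ and $b$ is a collider path inside $\mathrm{An}(\{a,b\})$. The graph $\mathcal G^m$ joins the pairs connected by an inducing path in $\mathcal G$. The edge is $a\to b$ if $a\in\mathrm{An}_{\mathcal G}(b)$, and $a\leftrightarrow b$ if neither vertex is an ancestor of the other. We use two standard facts.

**Fact 1** ([12, Sec. 4]; see also [7, Sec. 3.3])**.** *The graph $\mathcal G^m$ is a MAG, and $I(\mathcal G^m)=I(\mathcal G)$.*

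**Fact 2** (Global Markov Property [8, 11])**.** *Each separation in the diagram of an SCM is a conditional independence of its observational distribution.*

Fix a PAG $\mathcal P$. It represents all MAGs with a given set of separations $I(\mathcal P)$. It shows their common adjacencies and the edge marks on which they all agree, with circles for the remaining marks. Its edges therefore have the types $\to$, ${\circ}\!\!\to$, $\leftrightarrow$ and ${\circ}\!\!-\!\!{\circ}$. The MEC $[\mathcal P]$ consists of the diagrams $\mathcal G$ for which $\mathcal G^m$ is one of these MAGs, or equivalently $I(\mathcal G)=I(\mathcal P)$. The set of SCMs with diagram in $[\mathcal P]$ is $\Omega(\mathcal P)$.

An edge $b\to c$ of $\mathcal P$ is *visible* if some $x\ne c$, non-adjacent to $c$, has a collider path to $b$ that ends in an arrowhead and whose interior vertices are parents of $c$.

**Triples.** A *triple* $\langle a,b,c\rangle$ has three distinct vertices, with $b$ adjacent to the other two. It is *unshielded* if $a,c$ are non-adjacent, and a *collider* if there are edges $a\,{*}\!\!\to b$ and $c\,{*}\!\!\to b$. In $\mathcal P$, it is a *definite non-collider* if it has a tail at $b$, or is unshielded with two circles at $b$.

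The sets $\mathfrak C$ and $\mathfrak D$ of [4, 16] start with the unshielded colliders and the unshielded definite non-colliders of $\mathcal P$, respectively. Recursively, a collider (resp. definite non-collider) $\langle a,b,c\rangle$ is added to $\mathfrak C$ (resp. $\mathfrak D$) if $\langle q,a,b\rangle\in\mathfrak C$ and $\langle q,a,c\rangle\in\mathfrak D$ for some $q$.

## 3 Edge-Maximal Causal Diagrams in a PAG MEC

Sections 3–5 state the results. Appendices B and C contain their proofs.

### 3.1 Maximal Separations and Directed Backbones

**Definition 1** (Maximal Separation)**.** The *support* of $(A,B\mid C)$ is $T=A\cup B\cup C$. A separation is *maximal* if adding any vertex outside $T$ to either $A$ or $B$ destroys it.

Every separation extends to a maximal one and is implied by it. Thus, to prove $I(\mathcal P)\subseteq I(\mathcal G)$, it suffices to check the maximal separations. These depend only on $I(\mathcal P)$, yet their supports are ancestral in every member of $[\mathcal P]$ (Lemma 1). This lets us borrow a directed edge from one member and add it to another.

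**Example 1** (Borrowing an Edge)**.** Let $\mathcal G$ be $x\leftrightarrow z\leftrightarrow y$. Up to symmetry its only separation is $(x,y\mid\emptyset)$, with support $\{x,y\}$. The equivalent diagram $x\to z\leftarrow y$ contains $x\to z$. Adding this edge to $\mathcal G$ keeps $\{x,y\}$ ancestral and preserves the separation. Adding $z\to x$ would do neither. ∎

Following [16], a member of $[\mathcal P]$ is *skeleton-matched* (an SMD) if it has the adjacencies of $\mathcal P$. It is *directed-backboned* (a DBD) if, in addition, it contains every bidirected edge of $\mathcal P$ and has a directed edge on every other adjacency. We call it *edge-maximal* if no proper supergraph belongs to $[\mathcal P]$.

**Proposition 1** (Backbone of Edge-Maximal Diagrams)**.** *Every edge-maximal $\mathcal G\in[\mathcal P]$ is a DBD and contains $\mathcal G^m$.*

**Theorem 1** (Expressiveness of SMDs and DBDs)**.** *For each $\mathcal M\in\Omega(\mathcal P)$ there is an $\mathcal M'\in\Omega(\mathcal P)$ with $\mathbf P^{\mathcal L_3}(\mathcal M')=\mathbf P^{\mathcal L_3}(\mathcal M)$ whose diagram is a DBD, and hence also an SMD.*

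### 3.2 Mask Constraints

The models of [16] encode a diagram by the positive entries of two *masks* $\mathbf m^D,\mathbf m^B\in[0,1]^{\mathbf V\times\mathbf V}$, one for each edge type. In graphical terms, their constraints are as follows.

**Definition 2** (Feasible Diagram)**.** A causal diagram $\mathcal G$ is *feasible* if:

- **(F1)** It has the adjacencies of $\mathcal P$, and no inducing path joins a non-adjacent pair.
- **(F2)** Where $\mathcal P$ has $a\leftrightarrow b$, it has only this edge. Where $\mathcal P$ has $a\to b$ or $a\,{\circ}\!\!\to b$, it has $a\to b$. Where $\mathcal P$ has $a\,{\circ}\!\!-\!\!{\circ}\,b$, it has $a\to b$ or $b\to a$.
- **(F3)** No bidirected edge joins the ends of a visible edge of $\mathcal P$.
- **(F4)** No triple in $\mathfrak D$ is a collider in $\mathcal G$.

Masks satisfying the constraints encode a feasible diagram, and the $0/1$ masks of a feasible diagram satisfy the constraints. Appendix A checks this against the formulas.

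**Proposition 2** (Feasibility of Edge-Maximal Diagrams)**.** *Every edge-maximal $\mathcal G\in[\mathcal P]$ is feasible.*

Such a diagram contains $\mathcal G^m$ and hence every collider of $\mathcal P$. It therefore also meets each condition listed for DBDs in [16, Prop. 2].

**Proposition 3** (Preservation of Separations)**.** *If $\mathcal G$ is feasible, then $I(\mathcal P)\subseteq I(\mathcal G)$.*

## 4 Expressiveness of PAG-Constrained Neural Causal Models

Let $\mathcal Q(\mathcal P)$ consist of the nonempty cliques of $\mathcal P$, including singletons, that contain neither a visible edge nor all three vertices of a triple in $\mathfrak D$.

**Definition 3** ($\mathcal P$-NCM [16, Defs. 7–9])**.** A $\mathcal P$-NCM consists of masks satisfying the constraints of Appendix A, independent variables $U_S\sim\mathrm{Uniform}(0,1)$ for $S\in\mathcal Q(\mathcal P)$, and a network $f_v$ for each $v\in\mathbf V$. The unmasked inputs of $f_v$ are:

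- the variables $a$ with $m^D_{av}>0$;
- the variables $U_S$ with $v\in S$ and $\prod_{\{a,b\}\subseteq S,\ a\neq b}m^B_{ab}>0$.

The network is required to ignore all other inputs and to be able to represent any function of the unmasked ones.

**Theorem 2** (Expressiveness of $\mathcal P$-NCMs)**.** *For each $\mathcal M\in\Omega(\mathcal P)$ there is a $\mathcal P$-NCM $\mathcal N$ with $\mathbf P^{\mathcal L_3}(\mathcal N)=\mathbf P^{\mathcal L_3}(\mathcal M)$.*

## 5 Neural Partial Identification

As in [16, Defs. 12–13], the data are an observational distribution $P(\mathbf V)$ that is *faithful* to $\mathcal P$, so all its conditional independences belong to $I(\mathcal P)$.

**Theorem 3** (Equality of the Bounds)**.** *Any counterfactual probability takes the same set of values over the SCMs in $\Omega(\mathcal P)$ that induce $P(\mathbf V)$ as over the $\mathcal P$-NCMs that induce $P(\mathbf V)$. In particular, the optimal bounds and the optimal neural bounds are equal.*

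Faithfulness shortens the proof but is not essential. Appendix D removes it.

## 6 Discussions

Working with maximal separations lets us compare two members of an MEC without transforming one into the other. It also recovers the existence of loyal equivalent graphs [19, Prop. 2]. Given a MAG in $[\mathcal P]$, enlarge it to an edge-maximal $\mathcal G$. By Proposition 1, $\mathcal G^m$ keeps all the original directed edges and has only the bidirected edges of $\mathcal P$.

We have not reproved the membership tests for arbitrary SMDs and DBDs in [16, Props. 1–2], since none of the three theorems needs them. As in [16], selection bias is excluded.

# Appendices

## A Background and Definitions

We recall the mask constraints [16, Defs. 4–6 and 9] and match them with Definition 2. Let $\mathcal G$ be the graph of positive entries.

**Prescribed entries.** The mask $\mathbf m^B$ is symmetric, and both masks vanish on the diagonal and on pairs non-adjacent in $\mathcal P$. For adjacent pairs:

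- $m^D_{ab}=0$ if $\mathcal P$ has an arrowhead at $a$, and $m^D_{ab}=1$ if it has $a\to b$ or $a\,{\circ}\!\!\to b$;
- $m^D_{ab}+m^D_{ba}=1$ if $\mathcal P$ has $a\,{\circ}\!\!-\!\!{\circ}\,b$;
- $m^B_{ab}=1$ on bidirected edges, and $m^B_{ab}=0$ on visible edges.

A further constraint requires $\mathcal G$ to be acyclic. Together these express (F2), (F3) and the adjacency part of (F1).

**Non-collider penalty.** The number $w_{ab}=1-(1-m^D_{ab})(1-m^B_{ab})$ is positive exactly when $\mathcal G$ has an edge $a\,{*}\!\!\to b$. Hence the constraint $\sum_{\langle a,b,c\rangle\in\mathfrak D}w_{ab}w_{cb}=0$ is (F4).

**Inducing-path penalty.** For a fixed $K\ge|\mathbf V|-1$, the last constraint is

$$\sum_{x\ne y\text{ non-adjacent in }\mathcal P}\log\Big(1+\sum_{k=1}^K\big[(W^{xy})^k\big]_{xy}\Big)=0,\qquad W^{xy}_{ab}=s_{ab}\,\alpha_a\alpha_b\,\tilde w_{ab}\tilde w_{ba}.$$

Here $s_{ab}=1-(1-w_{ab})(1-m^D_{ba})$. For $b\in\{x,y\}$ we set $\alpha_b=\tilde w_{ab}=1$. Otherwise $\tilde w_{ab}=w_{ab}$ and $\alpha_b=1-\exp(-\lambda(E_{bx}+E_{by}))$, where $\lambda>0$ and $E$ is the matrix exponential of $\mathbf m^D$.

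All terms are nonnegative. The entry $W^{xy}_{ab}$ is positive exactly when $a,b$ are adjacent ancestors of $\{x,y\}$ and each of them other than $x,y$ receives an arrowhead from the other. If both receive one, acyclicity forces $a\leftrightarrow b$. Thus a shortest sequence of positive steps from $x$ to $y$ is an inducing path, and every inducing path gives such a sequence. This constraint is the rest of (F1).

## B Supporting Lemmas

**Lemma 1** (Ancestral Supports)**.** *Let $\mathcal G$ be a diagram, and let $A,B,C$ be disjoint, with $A,B\neq\emptyset$ and union $T$.*

*(a) If $T$ is ancestral, then $(A,B\mid C)$ is a separation if and only if no collider walk inside $T$ joins $A$ to $B$.*

*(b) If $(A,B\mid C)$ is a maximal separation, then $T$ is ancestral.*

*Proof.* (a) A shortest collider walk inside $T$ from $A$ to $B$ has its interior in $C$, so it is open. Conversely, take a shortest open walk from $A$ to $B$. Each of its vertices is an ancestor of an endpoint or of a collider, so it lies inside $T$. Its interior avoids $A\cup B$, hence lies in $C$ and consists of colliders.

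(b) Suppose $v\to t$ with $v\notin T$ and $t\in T$. By maximality, there are open walks from $A$ to $v$ and from $B$ to $v$. If $t\in B$, append $v\to t$ to the first. If $t\in A$, append it to the second. If $t\in C$, join the two by $v\to t\leftarrow v$. Each case gives an open walk between $A$ and $B$, a contradiction. □

Write $a\preceq b$ if $a$ is an ancestor of $b$ in the union of all diagrams in $[\mathcal P]$. This union may have cycles, so $\preceq$ is a preorder. Let $T$ be the support of a maximal separation in $I(\mathcal P)$. Lemma 1(b) applies to every member of $[\mathcal P]$, so

$$a\preceq b\ \text{ and }\ b\in T\quad\Longrightarrow\quad a\in T.\tag{1}$$

**Lemma 2** (Edge Addition)**.** *Let $\mathcal G\in[\mathcal P]$, let $a,b$ be adjacent in $\mathcal P$, and suppose $b\notin\mathrm{An}_{\mathcal G}(a)$. Then $\mathcal G+e\in[\mathcal P]$ in each of these cases:*

*(i) $e$ is $a\to b$, and $a\preceq b$;*

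*(ii) $e$ is $a\leftrightarrow b$, and $a\notin\mathrm{An}_{\mathcal G}(b)$.*

*Proof.* The graph $\mathcal G+e$ is acyclic and has no new separations. We show that it loses none.

As $a,b$ are adjacent in $\mathcal G^m$, an inducing path $\pi$ joins them in $\mathcal G$. It has an arrowhead at $b$, since an edge $b\to w$ with $w\in\mathrm{An}(\{a,b\})$ would give $b\in\mathrm{An}(a)$ or a cycle. In case (ii) it likewise has one at $a$. So $\pi$ has an arrowhead wherever $e$ does.

Take a maximal separation $(A,B\mid C)$ of $\mathcal G$, with support $T$. By (1), $T$ is ancestral in $\mathcal G+e$. Suppose $\mathcal G+e$ has a collider walk inside $T$ from $A$ to $B$. If it uses $e$, then $a,b\in T$, so $\pi$ lies inside $T$. Replacing each use of $e$ by $\pi$ gives such a walk in $\mathcal G$, contrary to Lemma 1(a). By Lemma 1(a) again, the separation holds in $\mathcal G+e$. □

**Lemma 3** (Unshielded Triples)**.** *An unshielded triple of $\mathcal P$ is either a collider in $\mathcal P$ or a member of $\mathfrak D$. In the second case it is not a collider in any SMD.*

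*Proof.* Let $C$ separate the ends of $\langle a,b,c\rangle$. In any SMD, the two-edge paths from $a$ to $c$ through $b$ are not open given $C$, so the triple is a collider exactly when $b\notin C$. The MAGs of the class are SMDs. If $b\notin C$, then $\mathcal P$ has both arrowheads at $b$. If $b\in C$, then $\mathcal P$ has neither two arrowheads nor an arrowhead and a circle at $b$, so the triple is in $\mathfrak D$. □

## C Proofs

**Proof of Proposition 1.** Every edge of $\mathcal G$ is an inducing path, so it joins a pair adjacent in $\mathcal P$. Now let $a,b$ be any such pair.

Suppose they are $\preceq$-comparable. Name them so that $a\preceq b$ and $b\notin\mathrm{An}_{\mathcal G}(a)$: if one is an ancestor of the other in $\mathcal G$, call that one $a$. By Lemma 2 and maximality, $\mathcal G$ contains $a\to b$. So does $\mathcal G^m$, and the edge of $\mathcal P$ is not bidirected.

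Suppose they are incomparable. Then every MAG of the class has $a\leftrightarrow b$, and hence so does $\mathcal P$. By Lemma 2 and maximality, so does $\mathcal G$. □

Since edge-maximal diagrams exist, this proof also shows that, for $a,b$ adjacent in $\mathcal P$,

$$\mathcal P\text{ has }a\leftrightarrow b\quad\Longleftrightarrow\quad a\text{ and }b\text{ are incomparable}.\tag{2}$$

**Proof of Theorem 1.** Enlarge the diagram of $\mathcal M$ to an edge-maximal member of $[\mathcal P]$, which is a DBD by Proposition 1. For each new edge $a\to b$, give $f_b$ the unused argument $a$. For each new edge $a\leftrightarrow b$, give $f_a$ and $f_b$ a fresh, shared, unused exogenous argument. No counterfactual changes. □

**Proof of Proposition 2.** The MAG $\mathcal G^m$ has the adjacencies and all non-circle marks of $\mathcal P$. So Proposition 1 gives (F1) and (F2).

A *witness* for $(b,c)$ is a collider walk in $\mathcal G$ that starts at some $x\neq c$ non-adjacent to $c$, continues within $\mathrm{An}(c)$, and ends with an arrowhead at $b$. A witness rules out any edge $c\,{*}\!\!\to b$. Indeed, appending that edge would give a collider walk from $x$ to $c$ inside the support of a maximal separation of $x$ from $c$, contrary to Lemma 1. A visible edge $b\to c$ has a witness by definition, which proves (F3).

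For (F4), we show that $(b,c)$ has a witness whenever $\langle a,b,c\rangle\in\mathfrak D$ and $\mathcal G$ has an edge $a\,{*}\!\!\to b$. We use induction on the construction of $\mathfrak D$.

- If the triple is unshielded, Lemma 3 forces $b\to c$, and the edge $a\,{*}\!\!\to b$ is a witness.
- Otherwise $\mathcal G$ has edges $q\,{*}\!\!\to a$ and $b\,{*}\!\!\to a$, where $\langle q,a,c\rangle$ entered $\mathfrak D$ earlier. By induction $(a,c)$ has a witness. The triple has a tail at $b$, so $b$ is a parent of $a$ or $c$, and hence $b\in\mathrm{An}(c)$. Since $\mathcal G$ has both $a\,{*}\!\!\to b$ and $b\,{*}\!\!\to a$, acyclicity gives $a\leftrightarrow b$. Append this edge to the witness. □

Nothing changes if triples are identified with their reversals. Condition (F4) is symmetric. In the second case, $b\in\mathrm{An}(c)$ was obtained without using $a\,{*}\!\!\to b$. So $\mathcal P$ has no edge $c\,{*}\!\!\to b$, and $\langle c,b,a\rangle$ never serves as a premise of the recursion.

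**Proof of Proposition 3.** By (F2), $\mathcal P$ has no arrowhead at the tail of a directed edge of $\mathcal G$. Each such edge therefore occurs in some MAG of the class, so ancestry in $\mathcal G$ implies $\preceq$. By (F1), (F2) and (2), $\mathcal G^m$ is obtained from $\mathcal P$ by keeping its bidirected edges and directing all others as in $\mathcal G$. In particular $\mathcal G^m\subseteq\mathcal G$, and its arrowheads differ from those of $\mathcal P$ only on ${\circ}\!\!-\!\!{\circ}$ edges.

*Claim. For disjoint $A,B\subseteq T$, a shortest collider walk of $\mathcal G^m$ inside $T$ from $A$ to $B$ is a collider walk in $\mathcal P$.*

Let the walk be $v_0,\dots,v_k$, where we may assume $k\ge2$. Edges between interior vertices are bidirected, so they belong to $\mathcal P$. By symmetry it remains to exclude $v_0\,{\circ}\!\!-\!\!{\circ}\,v_1$. In that case $v_0\preceq v_1\preceq v_0$. Minimality and $A\cap B=\emptyset$ give $v_0\ne v_2$. The triple $\langle v_0,v_1,v_2\rangle$ is a collider in $\mathcal G$ but not in $\mathcal P$, so $v_0,v_2$ are adjacent by (F4) and Lemma 3.

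If $k=2$, their edge is a shorter walk. If $k>2$, then $v_1\leftrightarrow v_2$, so $v_2$ is incomparable with $v_1$ and hence with $v_0$. By (2) we have $v_0\leftrightarrow v_2$, and $v_1$ can be skipped. This proves the claim.

Now take a maximal separation $(A,B\mid C)$ in $I(\mathcal P)$. Its support $T$ is ancestral in $\mathcal G^m$ by (1). A collider walk of $\mathcal G^m$ inside $T$ from $A$ to $B$ would give one in $\mathcal P$, and so in every MAG of the class, contrary to Lemma 1. Hence $(A,B\mid C)\in I(\mathcal G^m)=I(\mathcal G)$. □

**Proof of Theorem 2.** Enlarge the diagram of $\mathcal M$ to an edge-maximal $\mathcal G\in[\mathcal P]$. By Proposition 2, its $0/1$ masks satisfy the constraints. By (F1), (F3) and (F4), each of its bidirected cliques lies in $\mathcal Q(\mathcal P)$.

Discard unused exogenous variables of $\mathcal M$, and group the others by the set $S$ of variables whose functions take them as arguments. Each such $S$ is a singleton or a bidirected clique of $\mathcal G$. The groups are independent, and each has the law of a measurable function of $U_S$. After substituting these functions, every $f_v$ is a function of its unmasked inputs. This is a $\mathcal P$-NCM with the same counterfactual distributions. □

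*Remark (Conventions).* In [16], exogenous variables may also be correlated, and the grouping step is supplied by [15, Thm. 2]. That theorem says that an SCM with a given diagram has the same $\mathbf P^{\mathcal L_3}$ as a model on that diagram with feedforward mechanisms and one independent uniform variable per maximal bidirected clique. It concerns a single diagram, and it can replace the grouping step here as well. In either treatment, correlation must be understood as arising from shared independent sources. Otherwise, three pairwise independent fair bits with even sum would give an edgeless diagram with a non-product distribution.

**Proof of Theorem 3.** By Theorem 2, each value attained in $\Omega(\mathcal P)$ is attained by a $\mathcal P$-NCM with the same observational distribution.

Conversely, let $\mathcal N$ be a $\mathcal P$-NCM inducing $P(\mathbf V)$, and let $\mathcal G$ be the feasible diagram encoded by its masks. With masked inputs removed, $\mathcal N$ is an SCM with diagram $\mathcal G$: each unmasked $U_S$ feeds a singleton or a bidirected clique, and each bidirected edge is a member of $\mathcal Q(\mathcal P)$. Fact 2 and faithfulness give $I(\mathcal G)\subseteq I(\mathcal P)$. Proposition 3 gives the reverse inclusion. Hence $\mathcal N\in\Omega(\mathcal P)$. □

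## D Further Details: Removing Faithfulness

This appendix is not needed for Theorems 1–3. It shows that every $\mathcal P$-NCM lies in $\Omega(\mathcal P)$, so that Theorem 3 holds for any $P(\mathbf V)$. The extremal choice below is modeled on Chickering's [3].

**Proposition 4** (Membership of Feasible Diagrams)**.** *Every feasible $\mathcal G$ belongs to $[\mathcal P]$.*

*Proof.* By Proposition 3, it suffices to show that each maximal separation $(A,B\mid C)$ of $\mathcal G^m$ lies in $I(\mathcal P)$. We work in $\mathcal G^m$, where its support $T$ is ancestral.

Suppose some $u\notin T$ is adjacent to some $t\in T$ with $u\preceq t$. In a topological order, choose $u$ as early as possible and then $t$ as late as possible. By (2) their edge is directed, so it is $t\to u$, and $t\preceq u\preceq t$.

Consider an edge $p\,{*}\!\!\to u$ with $p\ne t$. If $p,t$ were non-adjacent, $\langle p,u,t\rangle$ would be a collider in $\mathcal P$, by (F4) and Lemma 3. By (1) it would lie inside the support of a maximal separation of $p$ from $t$ in $I(\mathcal P)$, contrary to Lemma 1. So $p,t$ are adjacent.

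- If $p\leftrightarrow u$, then $p\leftrightarrow t$ by (2).
- If $p\to u$, then $p\preceq t$, so $p\in T$ by the choice of $u$. The edge between $p$ and $t$ is directed by (2). An edge $t\to p$ would give $u\preceq p$, against the choice of $t$. So $p\to t$.

Thus $T\cup\{u\}$ is ancestral, and every edge into $u$ other than $t\to u$ can be redirected to $t$ with the same marks.

By maximality and Lemma 1(a), some collider walk runs from $A$ to $u$ and stays in $T$ until its last step. That step is into $u$, because $T$ is ancestral. If it is $t\to u$, then $t$ is not a collider, so the walk starts at $t\in A$. Otherwise, redirecting it gives a collider walk inside $T$ from $A$ into $t$. The same holds for $B$. Joining the two at $t$ gives a collider walk inside $T$ from $A$ to $B$, a contradiction.

No such pair $u,t$ exists, so $T$ is ancestral in every MAG of the class. Take an edge-maximal $\mathcal H\in[\mathcal P]$, which is feasible by Proposition 2. By the claim in the proof of Proposition 3, a collider walk of $\mathcal H^m$ inside $T$ from $A$ to $B$ would give one in $\mathcal P$, and hence in $\mathcal G^m$. There is none, so Lemma 1(a) gives $(A,B\mid C)\in I(\mathcal H^m)=I(\mathcal P)$. □
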